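\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\ua{\uparrow}
\def\bR{{\mathbb R}}
\def\bN{{\mathbb N}}
\def\bZ{{\mathbb Z}}
\def\bP{{\mathbb P}}
\def\bE{{\mathbb E}}
\def\bT{{\mathbb T}}
\def\cS{{\mathcal S}}
\def\cB{{\mathcal B}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Gladyshev theorem for all nontrivial self-similar processes\\ with stationary increments and finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove almost sure limit theorems for the weighted quadratic variation of an arbitrary nontrivial $H$-self-similar process with stationary increments and finite variance. The process need not be Gaussian, mixing or ergodic. Along the dyadic partitions the critical exponent is $2H-1$, so Gladyshev's estimator is strongly consistent on this whole class. At the critical exponent, the strong law can fail along any prescribed sequence of uniform partitions. Nevertheless, there is one deterministic refining sequence of non-uniform partitions along which it holds for every process in the class, with a possibly random limit. Under a slightly stronger moment assumption, we give a necessary and sufficient condition on the ranges of interval lengths for such a sequence to exist. The results extend to $p$-th powers, under the corresponding moment assumptions, and to stationary increments of higher order.
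\end{abstract}

\section{Introduction}

L\'evy \cite{Levy} showed that the quadratic variation of Brownian motion along the dyadic partitions converges almost surely. Baxter \cite{Baxter} and Gladyshev \cite{Gladyshev} found that, after a suitable weighting, the same is true of many other Gaussian processes. Their results concern the sums
\begin{equation}\label{eq_sum}
2^{\alpha n}\sum_{k=1}^{2^n}\bigg(X\Big(\frac{k}{2^n}\Big)-X\Big(\frac{k-1}{2^n}\Big)\bigg)^2 .
\end{equation}
For fractional Brownian motion with index $H$, Gladyshev's theorem says that \eqref{eq_sum} with $\alpha=2H-1$ tends to $\bE X(1)^2$ almost surely. It thus provides an exponent, from which $H$ can be estimated, and a strong law at this exponent.

The Gaussian theory has been developed much further; see Klein and Gin\'e \cite{KG}, Norvai\v{s}a \cite{Norvaisa} and Viitasaari \cite{Viitasaari}. There, the usual condition on the partitions is that the mesh decays fast enough. For Brownian motion a mesh $o(1/\log n)$ suffices and $O(1/\log n)$ does not, by Dudley \cite{Dudley} and Fern\'andez de la Vega \cite{Vega}. Han \cite{Han} treated the trifractional and the $n$-th order fractional Brownian motion. These examples show that the exponent need not reveal the self-similarity index, and that the critical sums may have a random limit or none. They lead one to ask how much of Gladyshev's theorem follows from the symmetries of a process alone.

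A classical argument gives a partial answer; see Rogers \cite{Rogers}. If $X$ is $H$-self-similar, then \eqref{eq_sum} with $\alpha=2H-1$ has the same law as $2^{-n}\sum_{k\le 2^n}(X(k)-X(k-1))^2$. If the increments are stationary, ergodic and square integrable, this gives convergence in probability. The identity in law holds for one $n$ at a time, so it does not give almost sure convergence. Finer non-Gaussian results, such as those of \cite{SPT,TV,Istas}, rest on a quantitative decay of dependence. The pathwise results of Han and Schied \cite{HS} and Cont and Das \cite{CD} impose conditions on the path that must then be checked for each model. Wu and Peng \cite{WP} propose an estimator for general self-similar processes and support it by simulation. We know of no earlier almost sure Gladyshev theorem that assumes only the symmetries and a moment condition.

We now define our class of processes. For a real-valued process $X=\{X(t),t\in[0,\infty)\}$ and $m\in\bN$, let
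\[
\Delta_h^mX(t)=\sum_{i=0}^m(-1)^{m-i}\binom mi X(t+ih).
\]
For $H>0$, we write $X\in\cS(H,m)$ if the following conditions hold.
\begin{itemize}
\item $X$ is \emph{$H$-self-similar}: $\{X(ct)\}$ and $\{c^HX(t)\}$ have the same law for each $c>0$.
\item $X$ has \emph{stationary increments of order $m$}: the law of $\{\Delta^m_hX(t+s),\,t\ge0,\,h>0\}$ does not depend on $s\ge0$.
\item $X$ is \emph{nontrivial}: almost surely, $\Delta^m_{2^{-n}}X(k2^{-n})\ne0$ for some integers $k,n\ge0$.
\end{itemize}
The last condition only excludes paths that agree on the dyadic rationals with a polynomial of degree less than $m$. The class $\cS(H,1)$ contains the fractional Brownian, Hermite and fractional stable processes of index $H$. The $m$-th order fractional Brownian motion of \cite{Perrin} lies in $\cS(H,m)$.

For processes with finite variance in $\cS(H,1)$, the two parts of Gladyshev's theorem turn out to behave differently. The exponent is always $2H-1$. The strong law, in contrast, does not hold for the whole class along any sequence of uniform partitions, however fast the mesh decays. It does hold along suitable partitions that interleave intervals of very different lengths, and we determine which ranges of lengths are needed.

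\section{Statement of main results}\label{Section_Main}

Following \cite{Han}, we call $\gamma$ the \emph{critical exponent} of $X$ if, almost surely, \eqref{eq_sum} tends to zero for $\alpha<\gamma$ and to infinity for $\alpha>\gamma$. A \emph{partition} $\pi$ is a finite family of non-overlapping closed intervals with union $[0,1]$. Its mesh is $|\pi|$, and $\bT_n$ is the partition into $2^n$ equal intervals. For $X\in\cS(H,m)$ and $p>0$, put $\zeta=\Delta_1^mX(0)$ and
\begin{equation}\label{eq_defs}
V_n(p)=\sum_{k=0}^{2^n-m}\big|\Delta^m_{2^{-n}}X(k2^{-n})\big|^p,\qquad
S(\pi,t)=\sum_{\substack{[s,s+h]\in\pi\\ s+mh\le t}}h^{1-pH}\big|\Delta_h^mX(s)\big|^p .
\end{equation}
We write $S(\pi)=S(\pi,1)$ and $S_n=S(\bT_n)=2^{n(pH-1)}V_n(p)$. If $m=1$ and $p=2$, then $\zeta=X(1)$ and $S_n$ is the sum \eqref{eq_sum} with $\alpha=2H-1$.

Upper bounds for these sums follow from their expectations. The difficulty lies in the lower bounds, which the covariance cannot supply. For example, let $H\in(0,1)$, let $B$ be a standard fractional Brownian motion with this index, and let $\lambda$ be drawn from the spectral measure of $e^{-Hu}B(e^u)$. If $\theta$ is an independent uniform phase, then $\sqrt2\,t^H\cos(\lambda\log t+\theta)$ is $H$-self-similar and has the covariance of $B$. Yet its derivative is $\mathcal O(t^{H-1})$, so \eqref{eq_sum} tends to zero for all $\alpha<\min(2H,1)$.

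Theorem \ref{Thm_exp} identifies the critical exponent. Theorem \ref{Thm_univ} is the strong law, and Theorem \ref{Thm_cone} describes the scales that such a law requires. All three rest on Proposition \ref{Prop_erg}. Theorems \ref{Thm_dyadic} and \ref{Thm_all} complete the picture for dyadic and for nearly uniform partitions, and Corollary \ref{Cor_est} concerns the estimation of $H$. The theorems are proved in Section \ref{Section_Proofs}.

\begin{theorem}\label{Thm_exp}
Let $X\in\cS(H,m)$ and $p>0$.
\begin{enumerate}
\item Without any moment assumption, $\liminf_n n^{-1}\log_2V_n(p)\ge1-pH$ almost surely.
\item If $\bE|\zeta|^q<\infty$ for all $q\in(0,p)$, then
\[
\lim_{n\ua\infty}\frac1n\log_2V_n(p)=1-pH\qquad\text{almost surely.}
\]
\item If $\bE X(1)^2<\infty$, then $X$ has the critical exponent $\gamma=\min(2H-1,1)$.
\end{enumerate}
\end{theorem}

Part 3 contains the value $\gamma=1$ found in \cite{Han} for the $m$-th order fractional Brownian motion with $m\ge3$, and it also covers $m=2$. If $m=1$ and $X(1)$ has a moment of some order greater than $1/H$, then part 2 and the monotonicity of $\ell^p$-norms show that $V_n(p)\to\infty$ for $p<1/H$ and $V_n(p)\to0$ for $p>1/H$. Hence the roughness exponent of \cite{HS} exists and equals $H$ almost surely.

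We turn to the critical case. Suppose that $\bE|\zeta|^p<\infty$, and define
\begin{equation}\label{eq_L}
A_n=\lim_{K\ua\infty}\frac1K\sum_{k=0}^{K-1}\big|2^{nH}\Delta^m_{2^{-n}}X(k2^{-n})\big|^p,\qquad L=\lim_{n\ua\infty}\frac1n\sum_{j=0}^{n-1}A_j .
\end{equation}
Both limits exist almost surely by Birkhoff's theorem, since self-similarity makes $(A_n)$ stationary. We have $\bE L=\bE|\zeta|^p$. If the sequence $(\Delta_1^mX(k))_{k\ge0}$ is ergodic, then $L=\bE|\zeta|^p$.

\begin{theorem}\label{Thm_univ}
For each $\eps\in(0,1]$ there is a deterministic refining sequence of partitions $(\pi_i)$, with $|\pi_i|\to0$ and all intervals of $\pi_i$ of length at least $|\pi_i|^{1+\eps}$, that has the following property. For all $H,p>0$, all $m\in\bN$ and every $X\in\cS(H,m)$ with $\bE|\zeta|^p<\infty$, almost surely $0<L<\infty$ and
\[
\lim_{i\ua\infty}\ \sup_{0\le t\le1}\big|S(\pi_i,t)-Lt\big|=0 .
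\]
\end{theorem}

For $m=1$ and $p=1/H$, the weights in \eqref{eq_defs} disappear. Thus every $X\in\cS(H,1)$ with $\bE|X(1)|^{1/H}<\infty$ has a nonzero linear $1/H$-th variation along one and the same sequence of partitions. For continuous paths and an even integer $1/H$, the existence of this variation is the hypothesis of the pathwise It\^o formulas in \cite{Follmer,CP}.

The use of unequal intervals cannot be avoided. Call a sequence of partitions $(\pi_i)$ \emph{universal} if $S(\pi_i)\to L$ almost surely for all $H,m,p$ and every $X\in\cS(H,m)$ such that $\zeta$ has a moment of some order greater than $p$. A \emph{window} is an interval $\Lambda=[l,u]$ with integers $1\le l\le u$. A partition \emph{lies in} $\Lambda$ if all its intervals have length between $2^{-u}$ and $2^{-l}$. For a sequence of windows $(\Lambda_i)$ and $w\in\bN$, let
\[
\Gamma(w)=\big\{x\in\bZ:\ \Lambda_i\subset[x-w,x+w]\text{ for some }i\big\}.
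\]
Finally, for $H\in(0,1)$, let $\cB(H)$ consist of those $X\in\cS(H,1)$ that have continuous paths, a mixing sequence of unit increments, and $\bE X(1)^2=1$. These processes have the covariance of fractional Brownian motion, and $L=1$ for $p=2$.

\begin{theorem}\label{Thm_cone}
Let $\Lambda_i=[l_i,u_i]$ be windows with $l_i\to\infty$. There is a universal sequence $(\pi_i)$ with each $\pi_i$ lying in $\Lambda_i$ if and only if
\begin{equation}\label{eq_cone}
\sup_{w\in\bN}\frac{\#\Gamma(w)}{w}<\infty .
\end{equation}
If \eqref{eq_cone} fails, then for each $H\in(0,1)$ there is $X\in\cB(H)$ with sub-Gaussian marginals such that, for $p=2$ and every deterministic sequence $(\pi_i)$ lying in these windows, $\liminf_iS(\pi_i)=0$ almost surely.
\end{theorem}

Condition \eqref{eq_cone} is the cone condition of Nagel and Stein \cite{NS}, which Bellow, Jones and Rosenblatt \cite{BJR} showed to govern moving ergodic averages. It holds if $u_i\ge(1+\eps)l_i$ for some $\eps>0$ and all $i$. It fails if $u_i-l_i$ is bounded, since $\Gamma(w)$ is then infinite for large $w$. In particular, no sequence of uniform partitions with mesh tending to zero is universal.

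The next proposition is the source of our positive results. Its point is that dyadic refinement acts as a Markov operator, so that an ergodic theorem can be applied across scales. Let $T$ and $D$ be measure-preserving maps of a probability space such that
\begin{equation}\label{eq_BS}
DT=T^2D,
\end{equation}
where juxtaposition denotes composition. For an integrable $f$ and a dyadic interval $I=[k2^{-n},(k+1)2^{-n}]$ with $k,n\ge0$, put
\[
f_I=f\circ T^kD^n,\qquad Pf=\tfrac12\big(f\circ D+f\circ TD\big),\qquad f^*=\lim_{K\ua\infty}\frac1K\sum_{k=0}^{K-1}f\circ T^k .
\]

\begin{proposition}\label{Prop_erg}
Let $f\ge0$ be integrable.
\begin{enumerate}
\item For each dyadic interval $J$ and $j\ge0$, we have $|J|(P^jf)_J=\sum_I|I|f_I$, where $I$ runs over the $2^j$ dyadic subintervals of $J$ of length $2^{-j}|J|$.
\item $P^nf-f^*\circ D^n\to0$ in $L^1$, and $n^{-1}\sum_{j<n}|P^jf-f^*\circ D^j|\to0$ almost surely.
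\item Almost surely, $n^{-1}\sum_{j<n}P^jf$ converges to $L_f:=\lim_nn^{-1}\sum_{j<n}f^*\circ D^j$. This limit is invariant under $T$ and $D$. It is almost surely positive on the event that $f_I>0$ for some $I$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Prop_erg}]
By \eqref{eq_BS}, $D^jT^k=T^{2^jk}D^j$. Induction on $j$ therefore gives
\begin{equation}\label{eq_Pj}
P^jf=2^{-j}\sum_{k=0}^{2^j-1}f\circ T^kD^j .
\end{equation}
Composing \eqref{eq_Pj} with the map that defines $f_J$, and using the same relation, proves part 1.

Put $g=f-f^*$. Since $f^*$ is $T$-invariant, $P^ng=P^nf-f^*\circ D^n$. As $D$ preserves the measure, \eqref{eq_Pj} and the mean ergodic theorem give $\|P^ng\|_1\to0$. The operator $P$ is positive, fixes constants and preserves expectations. For such an operator, Hopf's ergodic theorem states that $n^{-1}\sum_{j<n}P^jh$ converges almost surely and in $L^1$ for each $h\in L^1$; see \cite{Hopf} or \cite[Section 1.7]{Krengel}. For fixed $r$, we have $|P^{j+r}g|\le P^j|P^rg|$, and hence
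\[
\bE\Big[\limsup_{n\ua\infty}\frac1n\sum_{j<n}|P^jg|\Big]\le\bE\Big[\lim_{n\ua\infty}\frac1n\sum_{j<n}P^j|P^rg|\Big]=\|P^rg\|_1 .
\]
Letting $r\ua\infty$ proves part 2.

The convergence in part 3 follows from part 2 and Birkhoff's theorem for $D$. The limit is $D$-invariant. It is also $T$-invariant, because $f^*\circ D^jT=f^*\circ T^{2^j}D^j=f^*\circ D^j$. The event $E=\{L_f=0\}$ is thus invariant under both maps, so for each $I$,
\[
\bE[f_I\one_E]=\bE[f\one_E]=\bE[f^*\one_E]=\bE[L_f\one_E]=0 .
\]
Hence all $f_I$ vanish almost surely on $E$.
\end{proof}

The following theorem describes the critical case along the dyadic partitions.

\begin{theorem}\label{Thm_dyadic}
\begin{enumerate}
\item Let $X\in\cS(H,m)$ with $\bE|\zeta|^p<\infty$. Then $S_n-A_n\to0$ in $L^1$ and, almost surely,
\[
\frac1n\sum_{j=1}^n|S_j-A_j|\to0\qquad\text{and}\qquad\frac1n\sum_{j=1}^nS_j\to L>0 .
\]
The sequence $S_n$ converges in probability if and only if $A_0=A_1$ almost surely.
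\item Let $p=2$ and $H\in(0,1)$. For every positive sequence $\phi(n)=o(n)$, there is $X\in\cB(H)$ with sub-Gaussian marginals such that $\liminf_n2^{\phi(n)}S_n=0$ almost surely.
\item Let $p=2$ and $H\in(0,1)$. There is $X\in\cB(H)$ in the second Wiener chaos such that $\limsup_nS_n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Part 2 shows that no rate can be added to Theorem \ref{Thm_exp}. Part 3 shows that Gladyshev's strong law, which holds in the first Wiener chaos, already fails in the second.

Unlike the strong law, the exponent is insensitive to the choice of nearly uniform partitions, provided that there are enough moments. For $I=[s,t]$, write $\Delta_IX=X(t)-X(s)$.

\begin{theorem}\label{Thm_all}
\begin{enumerate}
\item Let $H\in(0,1)$ and $X\in\cS(H,1)$ with $\bE|X(1)|^q<\infty$ for some $q>1/H$, and take the continuous version of $X$. Then, outside one null set,
\[
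\sum_{I\in\pi_i}|\Delta_IX|^p=N_i^{1-pH+o(1)}
\]
for all $p\in[1,q]$ and all sequences of partitions, possibly depending on the path, with $N_i\to\infty$ intervals and mesh $N_i^{-1+o(1)}$.
\item For each $H\in(0,1/2)$ there is $X\in\cS(H,1)$ with finite variance such that, almost surely,
\[
\limsup_{N\ua\infty}\frac1{\log N}\log\sum_{k=1}^N\bigg(X\Big(\frac kN\Big)-X\Big(\frac{k-1}N\Big)\bigg)^2>1-2H .
\]
\end{enumerate}
\end{theorem}

So, under finite variance alone, $2^n$ may be replaced by an arbitrary sample size when $1/2<H<1$, but not when $H<1/2$. We do not treat the boundary case $H=1/2$. We conclude with two estimators of the self-similarity index, the first of which is Gladyshev's.

\begin{corollary}\label{Cor_est}
Let $X\in\cS(H,m)$ with $\bE|\zeta|^p<\infty$. Almost surely,
\[
\widehat H_n:=\frac1p\Big(1-\frac1n\log_2V_n(p)\Big)\longrightarrow H .
\]
Moreover, almost surely, for all large $n$ the equation
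\begin{equation}\label{eq_est}
\sum_{j=n+1}^{2n}2^{j(ph-1)}V_j(p)=\sum_{j=1}^{n}2^{j(ph-1)}V_j(p)
\end{equation}
has a unique real solution $h=\widetilde H_n$, and $n(\widetilde H_n-H)\to0$.
\end{corollary}

\begin{proof}
The first assertion is part 2 of Theorem \ref{Thm_exp}, which also shows that both sides of \eqref{eq_est} are positive for large $n$. Let $R_n(h)$ be the left side divided by the right side. Multiplying both by $2^{-(n+1/2)ph}$ shows that $R_n$ increases strictly from $0$ to $\infty$. By part 1 of Theorem \ref{Thm_dyadic}, the measures $n^{-1}\sum_jS_j\delta_{j/n}$ converge weakly to $L\,dx$ on $[0,1]$ and on $[0,2]$. Hence, for every $y\in\bR$,
\[
R_n\Big(H+\frac{y}{pn}\Big)=\frac{\sum_{j=n+1}^{2n}2^{yj/n}S_j}{\sum_{j=1}^n2^{yj/n}S_j}\longrightarrow2^{y}.
\]
Taking $y$ arbitrarily small, of either sign, gives the claim.
\end{proof}

\section{Proofs}\label{Section_Proofs}

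Given $X\in\cS(H,m)$, we work on the space of real arrays $\xi=(\xi_{n,k})_{n,k\ge0}$, equipped with the law of $\xi_{n,k}=2^{nH}\Delta^m_{2^{-n}}X(k2^{-n})$. Define
\[
(T\xi)_{n,k}=\xi_{n,k+2^n}\qquad\text{and}\qquad(D\xi)_{n,k}=\xi_{n+1,k}.
\]
The map $T$ preserves the law by stationarity of the increments, and $D$ does so by self-similarity. Both $DT$ and $T^2D$ send $\xi$ to $(\xi_{n+1,k+2^{n+1}})$, so \eqref{eq_BS} holds. For $f=|\xi_{0,0}|^p$ and a dyadic interval $I=[s,s+h]$, we have
\begin{equation}\label{eq_dict}
|I|f_I=h^{1-pH}|\Delta^m_hX(s)|^p .
\end{equation}
If this $f$ is integrable, then $f^*\circ D^n=A_n$ and $L_f=L$. Nontriviality and Proposition \ref{Prop_erg} then give $L>0$ almost surely.

We need three lemmas. The first constructs a single partition that imitates an average over $r$ consecutive dyadic levels. Comparing a random average with its mean through exponential sums is a device of Bourgain \cite{Bourgain}.

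\begin{lemma}\label{Lemma_part}
There is $n_0$ such that, for all $n\ge n_0$ and $1\le r\le n$, there is a partition $\pi(n,r)$ into dyadic intervals that lies in $[n,n+r-1]$ and has the following property. For all measure-preserving $T,D$ satisfying \eqref{eq_BS} and all $t\in2^{-n}\bZ\cap[0,1]$, the operators
\[
U_{n,r}f=\sum_{I\in\pi(n,r),\,I\subset[0,t]}|I|f_I,\qquad
\overline U_{n,r}f=\frac1r\sum_{j=n}^{n+r-1}\ \sum_{I\in\bT_j,\,I\subset[0,t]}|I|f_I
\]
satisfy
\begin{equation}\label{eq_U}
\|U_{n,r}f-\overline U_{n,r}f\|_2\le n2^{-n/4}\|f\|_2,\qquad\|U_{n,r}f-\overline U_{n,r}f\|_1\le2\|f\|_1 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lemma_part}]
We first find $j_k\in\{0,\dots,r-1\}$, $0\le k<2^n$, such that the numbers $c_{j,k}=\one_{\{j_k=j\}}-1/r$ satisfy
\begin{equation}\label{eq_fourier}
\Big|\sum_{k<K}c_{j,k}e^{ik\theta}\Big|\le2^{3n/4}\qquad\text{for all }0\le j<r,\ K\le2^n,\ \theta\in\bR .
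\end{equation}
Choose the $j_k$ independently and uniformly. For fixed $j,K,\theta$, Hoeffding's inequality for the real and imaginary parts shows that the left side exceeds $2^{3n/4}/2$ with probability at most $4\exp(-2^{n/2}/16)$. There are at most $n8^n$ triples $(j,K,\theta)$ with $K\ge1$ and $\theta\in2\pi4^{-n}\bZ\cap[0,2\pi)$. For large $n$, some choice therefore avoids all these events. The sum in \eqref{eq_fourier} is $4^n$-Lipschitz in $\theta$, so \eqref{eq_fourier} follows for large $n$.

Let $\pi(n,r)$ be obtained by cutting each interval $[k2^{-n},(k+1)2^{-n}]$ into $2^{j_k}$ equal pieces. With $K=2^nt$, part 1 of Proposition \ref{Prop_erg} gives
\[
U_{n,r}f-\overline U_{n,r}f=2^{-n}\sum_{j=0}^{r-1}\Big(\sum_{k<K}c_{j,k}\,(P^jf)\circ T^k\Big)\circ D^n .
\]
For $g\in L^2$, the spectral representation of the stationary sequence $g\circ T^k$ yields
\[
\Big\|\sum_kc_k\,g\circ T^k\Big\|_2\le\|g\|_2\sup_\theta\Big|\sum_kc_ke^{ik\theta}\Big| .
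\]
Together with \eqref{eq_fourier} and $\|P^jf\|_2\le\|f\|_2$, this proves the first bound. The second holds because both operators are contractions of $L^1$.
\end{proof}

The second lemma is the sufficiency part of the theorem of \cite{BJR}. We recall the argument to show that neither ergodicity nor invertibility is needed.

\begin{lemma}\label{Lemma_moving}
Assume \eqref{eq_cone} and $l_i\to\infty$. Let $\Lambda_i'$ be a set of consecutive integers in $\Lambda_i$ that contains at least half of $\Lambda_i\cap\bZ$. Let $\Theta$ be a measure-preserving map of a probability space, and let $F\in L^q$ with $1<q<\infty$. Then the averages $(\#\Lambda_i')^{-1}\sum_{j\in\Lambda_i'}F\circ\Theta^j$ are dominated by a function in $L^q$ and converge almost surely to the Birkhoff limit of $F$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lemma_moving}]
Let $\varphi\ge0$ be finitely supported on $\bZ$, and let $\lambda>0$. The union of all integer intervals on which $\varphi$ has average greater than $\lambda$ has at most $2\|\varphi\|_1/\lambda$ elements, because it has a subcover of overlap at most two. Suppose that the average of $\varphi$ on $x+(\Lambda_i\cap\bZ)$ exceeds $\lambda$. Then this set lies in a maximal interval $J$ of the union, and so $\min J-x\in\Gamma(\#J)$. By \eqref{eq_cone}, there are at most $C\|\varphi\|_1/\lambda$ such $x$.

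Calder\'on's transference argument \cite{Calderon}, applied to finite pieces of forward orbits, gives the same weak $(1,1)$ maximal inequality for $\Theta$. Interpolation with $L^\infty$ gives the strong $(q,q)$ inequality. Replacing $\Lambda_i$ by $\Lambda'_i$ costs at most a factor of two.

Finally, $\#\Lambda'_i\to\infty$, since otherwise some $\Gamma(w)$ would be infinite. The convergence is thus clear for invariant functions and for $G-G\circ\Theta$ with $G$ bounded. These span a dense subspace of $L^q$, and the maximal inequality extends the convergence to all $F$.
\end{proof}

The third lemma supplies our counterexamples. We start from a representation of fractional Brownian motion by pulses of all widths, in the spirit of \cite{CM}, and give the pulses random amplitudes. Fix $H\in(0,1)$. The measure $\mu(da\,db)=a^{-2}da\,db$ on $(0,\infty)\times\bR$ is invariant under the \emph{affine maps} $(a,b)\mapsto(ca,cb+s)$, where $c>0$ and $s\in\bR$. For $\psi\in L^2(\bR)$, put
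\[
\psi_t(a,b)=a^H\Big(\psi\Big(\frac{t-b}a\Big)-\psi\Big(\frac{-b}a\Big)\Big),\qquad\kappa(v)=v^{2H}\|\psi(\cdot+1/v)-\psi\|_2^2 .
\]
Direct substitution, with $v=a/|t-s|$ in the integral, gives
\begin{equation}\label{eq_psi}
(\psi_{ct+s}-\psi_s)(ca,cb+s)=c^H\psi_t(a,b),\qquad\int(\psi_t-\psi_s)^2d\mu=|t-s|^{2H}\int_0^\infty\kappa(v)\frac{dv}v .
\end{equation}
Except in the last proof of the paper, $\psi$ is a nonzero Lipschitz function supported in $[-1,1]$. Then $0<\kappa(v)\le C\min(v^{2H},v^{2H-2})$, and we normalize $\psi$ so that $\int\kappa(v)\,dv/v=1$. For $I=[s,t]\subset[0,1]$, define the probability measure $\nu_I=|I|^{-2H}(\psi_t-\psi_s)^2\mu$. Under $\nu_I$,
\begin{equation}\label{eq_nu}
a/|I|\ \text{ has the law }\ \kappa(v)\,dv/v,\qquad\text{and}\qquad a\le1\ \text{ implies }\ |b|\le2 .
\end{equation}

\begin{lemma}\label{Lemma_constr}
Let $(\sigma_j)$ be a finite or countable family of measurable random fields on $(0,\infty)\times\bR$ whose joint law is invariant under the affine maps and mixing under translations of $b$. Assume that $\sigma^2=\sum_j\sigma_j^2$ has mean one and finite moments of all orders at each point. Let $(W_j)$ be independent Gaussian white noises with intensity $\mu$, independent of $(\sigma_j)$. Then
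\[
X(t)=\sum_j\int\psi_t\,\sigma_j\,dW_j
\]
has a version in $\cB(H)$. Given $(\sigma_j)$, it is a centered Gaussian process, and for $p=2$ and each partition $\pi$,
\begin{equation}\label{eq_cond}
\bE\big[S(\pi)\,\big|\,(\sigma_j)\big]=\sum_{I\in\pi}|I|\int\sigma^2\,d\nu_I .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lemma_constr}]
Given $(\sigma_j)$, the process is centered Gaussian with covariance $\int\psi_s\psi_t\sigma^2d\mu$. This gives \eqref{eq_cond}. By \eqref{eq_psi} and the invariance of $\mu$ and $\sigma^2$, the processes $\{X(ct+s)-X(s)\}$ and $\{c^HX(t)\}$ have the same law, and $\bE X(1)^2=1$. Jensen's inequality shows that $X(1)$ has all moments, so Kolmogorov's criterion gives a continuous version.

The white noises are mixing under translations of $b$, since their restrictions to disjoint sets are independent. Hence so is the pair $((\sigma_j),(W_j))$. The increment $X(k+1)-X(k)$ is a fixed function of this pair translated by $k$, so these increments are mixing. In particular, their mean square tends to one, and $X$ is nontrivial.
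\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_exp}]
The identity $\Delta^m_{2h}X(t)=\sum_{i=0}^m\binom mi\Delta^m_hX(t+ih)$ gives $V_j(p)\le(m+1)2^{mp}V_{j+1}(p)$. Hence there is a constant $K\ge1$ such that
\begin{equation}\label{eq_two}
S_j\le KS_{j+1}\qquad\text{for all }j .
\end{equation}
A two-scale inequality of this kind also underlies \cite[Proposition 2.3]{Han}.

Apply Proposition \ref{Prop_erg} to $f=\min(1,|\xi_{0,0}|^p)$. Almost surely, $L_f>0$ and $\sum_{j<n}P^jf=nL_f+o(n)$. Fix $\delta\in(0,1)$. The average of $P^jf$ over $(1-\delta)n\le j\le n$ then tends to $L_f$. Since $S_j\ge P^jf-m2^{-j}$, for every large $n$ there is a $j$ in this range with $S_j\ge L_f/2$. By \eqref{eq_two}, $S_n\ge K^{-\delta n}L_f/2$. As $\delta$ is arbitrary, $\liminf_nn^{-1}\log_2S_n\ge0$, which is part 1.

For $q\in(0,p)$, we have $\bE V_n(q)\le2^{n(1-qH)}\bE|\zeta|^q$. By Markov's inequality and the Borel--Cantelli lemma, $V_n(q)\le n^22^{n(1-qH)}$ for all large $n$. Since $V_n(p)\le V_n(q)^{p/q}$, it follows that $\limsup_nn^{-1}\log_2V_n(p)\le p/q-pH$. Letting $q\ua p$ proves part 2.

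For part 3, let $Q_n$ be the sum \eqref{eq_sum} with $\alpha=0$. We have $V_n(2)\le4^{m-1}Q_n$, so part 1 gives $2^{\alpha n}Q_n\to\infty$ for $\alpha>2H-1$. In particular, $Q_n>0$ for large $n$. The sequence $2^nQ_n$ is nondecreasing because $(x+y)^2\le2x^2+2y^2$. Thus $2^{\alpha n}Q_n\to\infty$ also for $\alpha>1$.

For the upper bound we use the classical argument behind Marchaud's inequality. Fix $0<\beta<\min(H,1)$, and put $\omega_r(n,R)=\sup_{t\le R}\|\Delta^r_{2^{-n}}X(t)\|_2$, which is finite. We claim that $\omega_r(n,R)=\mathcal O(2^{-n\beta})$ for each $R$ and $1\le r\le m$. This holds for $r=m$ by stationarity and self-similarity. Let $\tau_h$ be the shift by $h$. Since $\Delta^r_{2h}=(1+\tau_h)^r\Delta_h^r$, and $(1+z)^r-2^r$ is divisible by $z-1$, we get
\[
\omega_r(n+1,R)\le2^{-r}\omega_r(n,R)+C_r\,\omega_{r+1}(n+1,R+r).
\]
As $\beta<r$, the claim follows by downward induction on $r$. Hence $\bE Q_n=\mathcal O(2^{n(1-2\beta)})$, and $\sum_n2^{\alpha n}Q_n<\infty$ almost surely for $\alpha<2\beta-1$. Letting $\beta\ua\min(H,1)$ finishes the proof.
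\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_univ}]
Take an integer $n_1\ge\max(n_0,1/\eps)$, and set
\[
r_i=\lfloor\eps n_i\rfloor,\qquad n_{i+1}=n_i+r_i,\qquad\pi_i=\pi(n_i,r_i).
\]
Then $n_{i+1}\ge(1+\eps/2)n_i$. The partition $\pi_{i+1}$ refines $\bT_{n_{i+1}}$, which refines $\pi_i$. The intervals of $\pi_i$ have length at least $2^{-(1+\eps)n_i}\ge|\pi_i|^{1+\eps}$.

Let $f=|\xi_{0,0}|^p$, and fix $t\in2^{-l}\bZ\cap[0,1]$. For $n_i\ge l$, write $U_i$ and $\overline U_i$ for the operators of Lemma \ref{Lemma_part}. By parts 1 and 3 of Proposition \ref{Prop_erg}, and since $r_i\ge\eps n_i/2$,
\begin{equation}\label{eq_barU}
\overline U_if=\sum_{J\in\bT_l,\,J\subset[0,t]}|J|\Big(\frac1{r_i}\sum_{j=n_i}^{n_i+r_i-1}P^{j-l}f\Big)_J\longrightarrow Lt\qquad\text{almost surely.}
\end{equation}
Here we used the invariance of $L$ under $T$ and $D$. To compare $U_if$ with $\overline U_if$, split $f$ into
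\[
f_i^{(1)}=f\one_{\{f\le2^{n_i/8}\}},\qquad f_i^{(2)}=f\one_{\{2^{n_i/8}<f\le4^{n_i}\}},\qquad f_i^{(3)}=f\one_{\{f>4^{n_i}\}} .
\]
The first bound in \eqref{eq_U} gives $\|(U_i-\overline U_i)f_i^{(1)}\|_2\le n_i2^{-n_i/8}$, which is summable.

Since $n_i$ grows geometrically, each real number lies in at most $C_\eps$ of the intervals $(2^{n_i/8},4^{n_i}]$. The second bound in \eqref{eq_U} therefore gives
\[
\sum_i\|(U_i-\overline U_i)f_i^{(2)}\|_1\le2C_\eps\bE f<\infty .
\]
Finally, the two operators involve fewer than $4^{n_i}$ dyadic intervals in total. So $(U_i-\overline U_i)f_i^{(3)}$ vanishes outside an event of probability at most $4^{n_i}\bP(f>4^{n_i})$. These probabilities are summable because $\bE f<\infty$.

It follows that $U_if-\overline U_if\to0$ almost surely. By \eqref{eq_barU}, the nondecreasing functions
\[
F_i(t)=\sum_{I\in\pi_i,\,I\subset[0,t]}|I|f_I
\]
almost surely converge to $Lt$ at every dyadic rational $t\in[0,1]$, and hence uniformly on $[0,1]$. Put $F_i=0$ on $(-\infty,0)$. By \eqref{eq_dict}, $F_i(t-m|\pi_i|)\le S(\pi_i,t)\le F_i(t)$, and the theorem follows.
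\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_cone}]
\emph{Sufficiency.} Assume \eqref{eq_cone}. Put $n_i=\lceil(l_i+u_i)/2\rceil$ and $r_i=u_i-n_i+1$. Then $1\le r_i\le n_i$, and $\Lambda_i'=\{n_i,\dots,u_i\}$ contains at least half of $\Lambda_i\cap\bZ$. Let $\pi_i=\pi(n_i,r_i)$, except that $\pi_i=\bT_{l_i}$ for the finitely many $i$ with $n_i<n_0$.

Suppose that $f=|\xi_{0,0}|^p\in L^q$ for some $q>1$, and take $t=1$ in Lemma \ref{Lemma_part}. Splitting $f$ at height $2^{n/8}$ gives
\[
\|U_{n,r}f-\overline U_{n,r}f\|_1\le n2^{-n/8}+2\cdot2^{-n(q-1)/8}\,\bE f^q .
\]
Also, $\|U_{n,r}f-S(\pi(n,r))\|_1\le m2^{-n}\bE f$, since the omitted intervals lie in $[1-m2^{-n},1]$. Both bounds are summable over all pairs $r\le n$. It therefore suffices to show that
\begin{equation}\label{eq_movP}
\overline U_{n_i,r_i}f=\frac1{r_i}\sum_{j\in\Lambda'_i}P^jf\longrightarrow L\qquad\text{almost surely.}
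\end{equation}
Adjoin an independent uniform variable $z\in[0,1)$, and define $\Theta(\xi,z)=(T^{\lfloor2z\rfloor}D\xi,\ 2z\bmod1)$. This map preserves the product measure. By \eqref{eq_BS}, the first coordinate of $\Theta^j(\xi,z)$ is $T^{\lfloor2^jz\rfloor}D^j\xi$. With $F(\xi,z)=f(\xi)$, formula \eqref{eq_Pj} becomes
\[
P^jf(\xi)=\int_0^1F(\Theta^j(\xi,z))\,dz .
\]
Let $F^*$ be the Birkhoff limit of $F$. The mean ergodic theorem and Proposition \ref{Prop_erg} show that $\int_0^1F^*(\xi,z)\,dz=L$ almost surely. Lemma \ref{Lemma_moving} and dominated convergence in $z$ now give \eqref{eq_movP}.

\emph{Necessity.} Assume that \eqref{eq_cone} fails. We will delete the pulses in rare bands of scales that extend over very long time intervals. The sets $\Gamma(w)\subset(-w,\infty)$ increase with $w$, so $\limsup_{w\ua\infty}\#\Gamma(w)/w=\infty$. For each $j\in\bN$, we can thus choose an integer $w_j\ge j$ and a finite set
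\[
G_j\subset\Gamma(w_j)\cap[2w_j,\infty)\qquad\text{with}\qquad\#G_j\ge4^jw_j .
\]
Put $M_j=\max G_j+3$ and $\lambda_j=2^{-j}/w_j$. Let $\Pi_j$ be independent Poisson processes on $\bR^2$ with intensities $\lambda_j2^{y-M_j}\,dy\,dz$. To each $(y,z)\in\Pi_j$, attach the box
\[
\big\{(a,b):\ |\log_2(1/a)-y|\le2w_j+1,\quad|b-z|\le2^{M_j-y}\big\}.
\]
An affine map acts on boxes by $(y,z)\mapsto(y-\log_2c,\,cz+s)$, which preserves each intensity. The number of boxes covering a given point is Poisson with mean
\[
\rho=\sum_j2\lambda_j(4w_j+2)\le12 .
\]
Let $\sigma=0$ on the union of all boxes and $\sigma=e^{\rho/2}$ elsewhere, so that $\bE\sigma^2=1$. The Poisson processes are mixing under translations of $z$, so Lemma \ref{Lemma_constr} applies to this single field. We take the white noise independent of $(\Pi_j)$. The resulting $X\in\cB(H)$ has sub-Gaussian marginals because $\sigma$ is bounded.

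Call $(y,z)\in\Pi_j$ \emph{good} if $x:=\lfloor y\rfloor\in G_j$ and $|z|\le2^{M_j-y-1}$. The number of good points is Poisson with mean $\lambda_j\#G_j\ge2^j$. Almost surely, $\Pi_j$ therefore has a good point for every large $j$. Since $2^{M_j-y-1}\ge2$, its box contains
\begin{equation}\label{eq_hole}
\big\{(a,b):\ |\log_2(1/a)-x|\le2w_j,\quad|b|\le2\big\}.
\end{equation}
Take the least such $x$, and let $i_j$ be the least index with $\Lambda_{i_j}\subset[x-w_j,x+w_j]$. This index depends only on $\Pi_j$. Since $l_{i_j}\ge w_j\ge j$, we have $i_j\to\infty$.

Let $(\pi_i)$ lie in the given windows, and let $I\in\pi_{i_j}$. If $|\log_2(a/|I|)|\le w_j$, then $|\log_2(1/a)-x|\le2w_j$, and so $a\le1$. By \eqref{eq_nu} and \eqref{eq_hole}, $\sigma$ vanishes at $\nu_I$-almost all such points. With $\eta=2\min(H,1-H)$, formula \eqref{eq_cond} gives
\[
\bE\big[S(\pi_{i_j})\,\big|\,(\Pi_k)_k\big]\le e^{\rho}\int_{|\log_2v|>w_j}\kappa(v)\frac{dv}v\le C2^{-\eta w_j}.
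\]
Because $w_j\ge j$, the series $\sum_j2^{\eta w_j/2}S(\pi_{i_j})$, taken over large $j$, has finite conditional expectation. Its terms thus tend to zero almost surely. Since $u_{i_j}-l_{i_j}\le2w_j$, we obtain
\begin{equation}\label{eq_quant}
\liminf_{i\ua\infty}\ 2^{\eta(u_i-l_i)/4}S(\pi_i)=0\qquad\text{almost surely.}
\end{equation}
In particular, $\liminf_iS(\pi_i)=0$, whereas $L=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_dyadic}]
For $f=|\xi_{0,0}|^p$, the difference $P^nf-S_n$ is nonnegative and has expectation at most $m2^{-n}\bE f$. It therefore tends to zero in $L^1$ and almost surely, and the limits in part 1 follow from Proposition \ref{Prop_erg}. Moreover, $S_n$ converges in probability if and only if $A_n$ does. As $A_{n+1}-A_n$ has the law of $A_1-A_0$, this happens exactly when $A_0=A_1$ almost surely.

For part 2, put $d_n=\lceil4\phi(n)/\eta\rceil$ and $\Lambda_n=[n,n+d_n]$. For each $K\in\bN$, we have $\max_{n\le Kw}d_n=o(w)$, so $\{1,\dots,Kw\}\subset\Gamma(w)$ for large $w$. Thus \eqref{eq_cone} fails. Since $\bT_n$ lies in $\Lambda_n$, the assertion follows from \eqref{eq_quant}.

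For part 3, let $W'$ be a white noise with intensity $\mu$, and put
\[
Z(a,b)=W'\big([a,2a]\times[b-a,b+a]\big).
\]
These rectangles have $\mu$-measure one. The Gaussian field $Z$ is affine invariant in law and mixing under translations of $b$. It has a continuous version, since on compact sets the variance of an increment is at most a constant times the distance.

For integers $s\ge0$, let $R_s=[2^s,2^{s+1}]\times[-2^{s+1},2^{s+1}]$. For fixed $j$, the events $\{\min_{R_s}Z\ge2^j\}$ have the same probability for all $s$, and they are independent for even $s$. This probability is positive. Indeed, let $E$ be a compact set containing all rectangles attached to points of $R_0$. On $R_0$, the continuous field $Z-W'(E)/\mu(E)$ is independent of the Gaussian variable $W'(E)$, which can be arbitrarily large.

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Choose integers $M_j$ so large that, with probability at least $1-2^{-j}$, we have $\min_{R_s}Z_j\ge2^j$ for some $0\le s\le M_j-j$. Put
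\[
\sigma_j(a,b)=2^{-j/2}Z_j(2^{M_j}a,b).
\]
The map $(a,b)\mapsto(2^{M_j}a,b)$ commutes with the affine maps, so Lemma \ref{Lemma_constr} yields a process $X\in\cB(H)$. Each $X(t)$ is an $L^2$-limit of sums of products of two independent centered Gaussian variables from one Gaussian space. Hence $X$ lies in the second chaos.

Almost surely, for every large $j$ there is an $s$ as above. Take the least one, and set $n_j=M_j-s\ge j$. Then $\sigma^2\ge2^j$ on $[2^{-n_j},2^{1-n_j}]\times[-2,2]$. By \eqref{eq_nu} and \eqref{eq_cond},
\[
\bE\big[S_{n_j}\,\big|\,(\sigma_k)_k\big]\ge c\,2^j,\qquad\text{where }c=\int_1^2\kappa(v)\frac{dv}v>0 .
\]
If $Q$ is a finite sum of squares of centered jointly Gaussian variables with $\bE Q>0$, diagonalization gives $\bE e^{-\lambda Q}\le(1+2\lambda\bE Q)^{-1/2}$ for $\lambda>0$. Taking $\lambda=1/(\delta\bE Q)$ yields $\bP(Q\le\delta\bE Q)\le2\sqrt\delta$. We apply this conditionally, with $\delta=2^{-j/2}$. The Borel--Cantelli lemma shows that $S_{n_j}\ge c\,2^{j/2}$ for all large $j$, almost surely.
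\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_all}]
Fix a continuous path for which part 2 of Theorem \ref{Thm_exp} holds with the exponents $1$ and $q$. We use a standard dyadic bound, as in \cite{LLQ}. Up to its endpoints, an interval of length at most $2^{-n}$ is a union of non-overlapping dyadic intervals of levels $j\ge n$, with at most two from each level. For any finite family $\mathcal F$ of non-overlapping subintervals of $[0,1]$ of length at most $2^{-n}$, continuity and Minkowski's inequality therefore give
\begin{equation}\label{eq_chain}
\Big(\sum_{I\in\mathcal F}|\Delta_IX|^q\Big)^{1/q}\le2\sum_{j\ge n}V_j(q)^{1/q}=2^{-n(H-1/q)+o(n)} .
\end{equation}
Let $\pi=\pi_i$ and $N=N_i$, and choose $n$ with $2^{-n-1}<|\pi|\le2^{-n}$. Then $N=2^{n+o(n)}$. The means $\mathcal M_p=(N^{-1}\sum_{I\in\pi}|\Delta_IX|^p)^{1/p}$ increase with $p$, and \eqref{eq_chain} gives $\mathcal M_q\le N^{-H+o(1)}$. It remains to show that $\mathcal M_1\ge N^{-H+o(1)}$.

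Fix $\delta\in(0,1)$, and put $l=\lfloor(1-\delta)n\rfloor$. For each endpoint $s$ of $\bT_l$, let $s'$ be the largest endpoint of $\pi$ not exceeding $s$. The intervals $[s',s]$ do not overlap and have length at most $2^{-n}$. By the triangle inequality, H\"older's inequality and \eqref{eq_chain},
\[
N\mathcal M_1\ge V_l(1)-2\sum_s|X(s)-X(s')|\ge2^{l(1-H)+o(n)}-2^{l(1-H)-(n-l)(H-1/q)+o(n)} .
\]
The last term is negligible since $H>1/q$. As $\delta$ is arbitrary, part 1 follows.

For part 2, we adapt Ursell's use of Diophantine approximation for Riemann sums \cite{Ursell}. Choose $(1-2H)/4<\beta<(1-2H)/2$, and now let $\psi(x)=(|x|^{-\beta}-1)_+$ for $x\ne0$ and $\psi(0)=0$. Splitting the integral at $|x|=2h$ gives $\|\psi(\cdot+h)-\psi\|_2^2\le C\min(1,h^{1-2\beta})$. Since $1-2\beta>2H$, the integral in \eqref{eq_psi} is finite.

Let $(a_j,b_j)$ be the points of a Poisson process with intensity $\mu$, let $(g_j)$ be independent standard normal marks, and put
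\[
X(t)=\sum_jg_j\,\psi_t(a_j,b_j).
\]
By \eqref{eq_psi}, this process is $H$-self-similar and has stationary increments and finite variance. Given the points, it is Gaussian. Almost surely, there is a point $(a,b)$ with $b\in(0,1)$ irrational. The conditional variance of $X(t)$ is then positive for dyadic $t$ near $b$, so $X$ is nontrivial.

By Dirichlet's theorem, there are infinitely many $N$ for which $|b-k/N|<N^{-2}$ with some $1\le k\le N$. For large such $N$, the conditional variance of $X(k/N)-X((k-1)/N)$ is at least
\[
a^{2H+2\beta}\big(N^{2\beta}-(2N)^\beta\big)^2\ge\tfrac12a^{2H+2\beta}N^{4\beta}.
\]
Fix $\vartheta\in(1-2H,4\beta)$. The conditional probability that the square of this increment exceeds $N^\vartheta$ tends to one along these $N$. By Fatou's lemma, this happens infinitely often almost surely, which proves part 2.
\end{proof}

\end{document}
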